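# SHARING VERSUS POOLING IN THE RISK QUADRANGLE: A CLASSIFICATION OF THE ANALYTIC EXPECTATION CASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharing a loss among n identical parties rescales a risk quadrangle by multiplying its risk tolerance by n. In the log-exponential quadrangle, the same effect comes from keeping the tolerance and replacing the loss by the average of n independent copies. We ask which quadrangles admit such a replacement, or "pool," when no rule of averaging is prescribed. The pool need only be bounded and reproduce the risk and the statistic at all large tolerances.

We answer this for expectation quadrangles whose error function is analytic, with positive second derivative, at the origin. Every bounded loss has pools exactly when that function is locally, up to scaling and reflection, quadratic, exponential, or of power type with parameter between −1/2 and 1. In particular, a utility with constant relative risk aversion admits pooling if and only if that aversion is at most 1.

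Logarithmic utility pools by the free averages of random matrix theory. The other admissible powers yield a continuum of averaging operations, whose central limit laws include the two-point, arcsine and uniform distributions.

**Keywords:** *risk quadrangle, risk sharing, risk pooling, optimized certainty equivalents, power utility, free convolution, generalized Stieltjes transforms, moment problem.*

## 1 Introduction

There are two standard ways of making an uncertain loss easier to bear. It can be divided among several parties, or it can be averaged with other losses of the same kind. The distinction goes back at least to Samuelson [1963]. The risk quadrangle of Rockafellar and Uryasev [2013] lets us ask when the two have exactly the same effect.

An *expectation quadrangle* is generated by a closed convex function e with e(0) = 0 and e(x) > 0 for x ≠ 0, as in Diagram 1. Its regret function is v(x) = x + e(x), and its utility function is u(y) = −v(−y).

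$$\begin{array}{ll}
\text{risk } \ \mathcal R(X)=EX+\mathcal D(X) & \text{deviation } \ \mathcal D(X)=\min_C \mathcal E(X-C)\\
\text{regret } \ \mathcal V(X)=E[v(X)] & \text{error } \ \mathcal E(X)=E[e(X)]
\end{array}$$

$$\text{statistic } \ \mathcal S(X)=\operatorname{argmin}_C\mathcal E(X-C)$$

Diagram 1: An Expectation Quadrangle

The Scaling Theorem of that paper produces from any regular quadrangle a family of them, with

$$\mathcal R_\lambda(X)=\lambda\mathcal R(X/\lambda),\qquad \mathcal S_\lambda(X)=\lambda\mathcal S(X/\lambda),\qquad \lambda>0. \tag{1.1}$$

The parameter λ is a risk tolerance, and it accounts for *sharing*. By convexity, the least total risk that n parties with tolerance λ can reach by splitting X is $n\mathcal R_\lambda(X/n)=\mathcal R_{n\lambda}(X)$; cf. Barrieu and El Karoui [2005].

*Pooling* changes the loss and leaves the tolerance alone. For bounded X and n ≥ 1, we call a bounded random variable $X_n$ an **n-pool** of X if

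$$\mathcal R_\lambda(X_n)=\mathcal R_{n\lambda}(X)\quad\text{and}\quad \mathcal S_\lambda(X_n)=\mathcal S_{n\lambda}(X)\qquad\text{for all sufficiently large }\lambda. \tag{1.2}$$

Only distributions matter here, and the probability space is taken to be atomless. The same $X_n$ must serve for all those λ.

Which quadrangles provide a pool for every bounded loss? If $X_n$ had to be an average of independent copies, this would belong to the established theory of additive premium principles; see Gerber [1974] and Mu et al. [2024]. We instead let the quadrangle determine its own way of averaging, if it has one.

We treat the *analytic* expectation quadrangles, meaning those with e real analytic near 0 and e″(0) > 0. This leaves out the positively homogeneous quadrangles, for which scaling does nothing and $X_n=X$ is a pool. The answer is in Diagram 2, where $e_\gamma$ is defined on (−1, 1) by

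$$e_\gamma''(x)=(1-x)^{-\gamma-1},\qquad e_\gamma(0)=e_\gamma'(0)=0. \tag{1.3}$$

| Error function near 0 | Pool | Central limit law |
|---|---|---|
| $x^2$ | independent average, among others | normal, for that choice |
| $\exp x-x-1$ | independent average | normal |
| $e_1$ | free average | semicircle |
| $e_\gamma,\ -\frac12<\gamma<1$ | constructed here | density $\propto(1-x^2)^{\gamma-1/2}$ |
| $e_{-1/2}$ | constructed here | two-point |

Diagram 2: The Analytic Expectation Quadrangles That Pool, up to Scaling and Reflection

Section 2 gives examples, and Section 3 states the theorems. Section 4 shows that Diagram 2 omits nothing. Sections 5 to 7 construct the pools.

## 2 Some Examples of Pooling

The first three quadrangles are Examples 1′, 8 and 9 of Rockafellar and Uryasev [2013].

**Example 1: The Variance Quadrangle**

$$e(x)=x^2,\qquad \mathcal S_\lambda(X)=EX,\qquad \mathcal R_\lambda(X)=EX+\sigma^2(X)/\lambda .$$

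Any bounded variable with mean EX and variance σ²(X)/n is an n-pool.

**Example 2: The Log-Exponential Quadrangle**

$$e(x)=\exp x-x-1,\qquad \mathcal S_\lambda(X)=\mathcal R_\lambda(X)=\lambda\log E[\exp(X/\lambda)] .$$

The average of n independent copies of X is an n-pool.

**Example 3: The Rate-Based Quadrangle**

$$e(x)=e_1(x)=\log\frac1{1-x}-x,\qquad u(y)=\log(1+y).$$

For small t > 0, the statistic $C=\mathcal S(tX)$ solves $E[1/(1+C-tX)]=1$. Thus the Cauchy transform $E[1/(z-X)]$ takes the value t at z = (1 + C)/t. This says that $\mathcal S(tX)/t$ is the R-transform of Voiculescu [1986], which is additive for freely independent variables.

By (4.4) below, $\mathcal R(tX)$ is the integral of that transform from 0 to t. The same logarithmic expression for this integral appears in Guionnet and Maïda [2005]. Hence the law of the average of n *free* copies of X furnishes an n-pool.

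Some restriction on λ in (1.2) is needed here. As λ → 0, the statistic $\mathcal S_\lambda(X)$ tends to sup X. But the free average of three symmetric ±1 variables has supremum $2\sqrt2/3$.

**Example 4: The Power Quadrangles**

$$u(y)=\frac{(1+y)^{1-\gamma}-1}{1-\gamma}\quad(\gamma>0),\qquad\text{or}\qquad v(x)=\frac{(1+x)_+^{p}-1}{p}\quad(p>1).$$

The first has constant relative risk aversion γ and gives $e=\gamma e_\gamma$ near 0. The second gives $e(x)=(p-1)e_{1-p}(-x)$ near 0.

After rescaling, the first family runs from Example 3 at γ = 1 to Example 2 as γ → ∞. One might therefore expect pools for the values in between. It turns out that none of those values will do. The first family pools exactly when **γ ≤ 1**, and the second exactly when **p ≤ 3/2 or p = 2**.

## 3 The Main Results

**Pooling Theorem.** *For an analytic expectation quadrangle, the following are equivalent.*

(a) *Every bounded X has a 2-pool.*

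(b) *Every bounded X has an n-pool for every integer n ≥ 1.*

(c) *There are c > 0 and β ≠ 0 such that $e(x)=c\,e_*(\beta x)$ near 0, where $e_*(x)$ is $x^2$, or $\exp x-x-1$, or $e_\gamma(x)$ with $-\frac12\le\gamma\le1$.*

The ratio $e''(0)e''''(0)/e'''(0)^2$ is unaffected by c and β. It equals 1 in the exponential case and (γ + 2)/(γ + 1) for $e_\gamma$ with γ ≠ −1, while $e_{-1}$ is quadratic. The claims in Example 4 therefore follow from the theorem.

In the next statement, $(a)_k=a(a+1)\cdots(a+k-1)$, and $[t^k]$ extracts a Taylor coefficient at 0.

**Averaging Theorem.** *Let $e=e_\gamma$ on (−1, 1) with $-\frac12\le\gamma\le1$, and let X be bounded. For every real n ≥ 1, X has an n-pool. It is unique in distribution, with*

$$E[X_n^k]=\frac{k!}{(\gamma+1)_k}\,[t^k]\big(1+n\,\mathcal S(tX/n)\big)^{k+\gamma}. \tag{3.1}$$

(a) *One has $\inf X\le X_n\le\sup X$, and the equations in (1.2) hold for all $\lambda>\sup X-\inf X$.*

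(b) *One has $EX_n=EX$ and $\sigma^2(X_n)=\sigma^2(X)/n$. As n → ∞,*

$$\sqrt n\,(X_n-EX)\ \to\ \sigma(X)\sqrt{2\gamma+2}\;B_\gamma\quad\text{in distribution.}$$

*Here $B_\gamma$ has density proportional to $(1-x^2)^{\gamma-1/2}$ on (−1, 1) if γ > −1/2, and $B_{-1/2}=\pm1$ with equal probabilities.*

(c) *If 0 ≤ γ ≤ 1, then $E[\varphi(X_n)]$ is nonincreasing in n for every finite convex function φ. In particular, X and $X_n$ can be coupled so that $X_n=E[X\mid X_n]$.*

By (c), for relative risk aversion at most 1 and tolerances as in (a), sharing a loss has the same effect as replacing it by a suitable conditional expectation.

For γ = 1, existence for real n is the theorem of Nica and Speicher [1996] on free convolution powers, and (b) is Voiculescu's central limit theorem. For general γ > 0, the closest work is Demni [2009, 2016]. Demni suggested inverting $[E(z-X)^{-\gamma}]^{1/\gamma}$ to obtain deformed free cumulants, and computed this transform for several beta laws, including that of $B_\gamma$.

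Those cumulants will be seen to be the Taylor coefficients of $\mathcal S(tX)$. What has not been determined before, to our knowledge, is whether their multiples again come from a probability distribution. That cannot be taken for granted: the deformation of Nica [1995] fails to preserve positivity, as shown by Oravecz [2005]. The theorems above give the exact range of γ. They also derive the power family from the pooling requirement, without assuming it.

## 4 Why No Other Quadrangle Can Pool

This section proves that (a) implies (c) in the Pooling Theorem. Suppose for now that e″(0) = 1, and write $e(x)=\sum_{k\ge2}c_kx^k$.

For bounded X with moments $m_k=E[X^k]$, and for small |t|, the statistic of tX is the unique small root C of $E[e'(tX-C)]=0$. The implicit function theorem gives convergent series

$$S(t)=\mathcal S(tX)=\sum_{k\ge1}s_kt^k,\qquad D(t)=\mathcal D(tX)=\sum_{k\ge2}d_kt^k,\qquad s_1=m_1 .$$

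The expression

$$E[e(tX-C)]=e(-C)+\sum_{j\ge1}m_jt^j\,e^{(j)}(-C)/j!$$

involves X and t only through the products $m_jt^j$. Hence $s_k$ and $d_k$ are polynomials in the moments, homogeneous of weight k when $m_j$ has weight j.

Up to terms of degree at least 3 in C and the moments, that expression is $\frac12C^2+E[e(tX)]-C\,E[e'(tX)]$. Minimizing over C gives

$$D(t)=E[e(tX)]-\tfrac12\big(E[e'(tX)]\big)^2+\text{terms of degree}\ge3\text{ in the moments}. \tag{4.1}$$

Thus $d_k$ is $c_km_k$ plus a polynomial in lower moments. Moreover,

$$\text{for }k\ge4,\text{ the coefficient of }m_2m_{k-2}\text{ in }d_k\text{ is a nonzero multiple of }c_3c_{k-1}. \tag{4.2}$$

Comparing powers of λ, we see that (1.2) is equivalent to

$$s_k(X_n)=n^{1-k}s_k(X),\qquad d_k(X_n)=n^{1-k}d_k(X)\qquad\text{for all }k. \tag{4.3}$$

This equivalence does not depend on the normalization of e. Condition (4.3) is unchanged when e(x) is replaced by ce(βx), so assuming e″(0) = 1 loses no generality.

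Now assume (a), and put $Z=2X_2$. Every $s_k$ and $d_k$ then *doubles* in passing from X to Z. In Steps 1 to 3, X is centered, and so Z is too.

**Step 1: if $c_3=0$, then e is quadratic near 0.** Otherwise, let k ≥ 4 be the first index above 2 with $c_k\ne0$. Then

$$S(t)=kc_km_{k-1}t^{k-1}+O(t^k),\qquad D(t)=\tfrac12m_2t^2+c_km_kt^k+O(t^{k+1}).$$

So $m_2$, $m_{k-1}$ and $m_k$ all double. One of k − 1 and k is an even number j ≥ 4. For symmetric X = ±1 we get $EZ^2=EZ^j=2$, contrary to $EZ^j\ge(EZ^2)^{j/2}$.

From here on, suppose $c_3\ne0$.

**Step 2: every $c_k$ is nonzero.** Suppose $c_2,\dots,c_j\ne0$. Then $(m_2,\dots,m_j)\mapsto(d_2,\dots,d_j)$ is a triangular polynomial change of coordinates that preserves weights. The vectors coming from bounded centered variables fill a set with nonempty interior.

A polynomial f in these coordinates that doubles must therefore satisfy f(2d) = 2f(d) identically, so it is linear. If it has weight k, it is a multiple of $d_k$ when k ≤ j, and it is zero when k > j.

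Let k ≥ 4 be the first index with $c_k=0$, if there is one. Then $d_k$ is a polynomial of weight k in $m_2,\dots,m_{k-1}$ that doubles. It must vanish, which contradicts (4.2).

**Step 3: e is exponential or of power type.** Choose a and b with $a+b=6c_3$ and $a+2b=4c_4/c_3$. The function

$$\delta(x)=x+(a-b)e(x)-(1-bx)e'(x)$$

is then $O(x^4)$. For Y = tX − S(t), we have $E[e'(Y)]=0$ and $E[Ye'(Y)]=tD'(t)$. Whether or not X is centered, this gives

$$E[\delta(Y)]=t\,EX-S(t)+(a-b)D(t)+b\,tD'(t). \tag{4.4}$$

The right side doubles. Suppose δ has a first nonzero Taylor coefficient $\delta_k$, so k ≥ 4. For centered X we have S(t) = O(t²), and the left side is $\delta_km_kt^k+O(t^{k+1})$. Hence $m_k$ doubles. By Step 2 it is a multiple of $d_k$, which again contradicts (4.2).

So δ ≡ 0. Differentiating twice yields $(1-bx)e'''=(a+b)e''$. If b = 0, then $e''(x)=\exp(ax)$ with a ≠ 0. If b ≠ 0, then $e''(x)=(1-bx)^{-\gamma-1}$ with γ = a/b. By Step 2, γ is not a negative integer.

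**Step 4: the range of γ.** We may take $e=e_\gamma$ with γ ≠ 0. Let X equal 1 with probability p and 0 otherwise. By triangularity, the moments of Z are polynomials in p that vanish at p = 0.

At first order in p, (4.1) gives $EZ^k=2p+O(p^2)$ for k ≥ 1. At second order it gives, coefficient by coefficient in t,

$$E[e(tZ)]=2p\,e(t)+p^2e'(t)^2+O(p^3).$$

Here $e'(t)=((1-t)^{-\gamma}-1)/\gamma$ and $c_k=(\gamma)_{k-1}/(\gamma\,k!)$. So for k ≥ 2,

$$EZ^k=2p+\frac{p^2}{\gamma}\Big[\frac{(2\gamma)_k}{(\gamma)_{k-1}}-2(\gamma+k-1)\Big]+O(p^3).$$

Taking second differences in k, we obtain

$$\mu_k:=\lim_{p\to0}p^{-2}E[Z^k(1-Z)^2]=(\gamma+1)\frac{(2\gamma)_k}{(\gamma)_{k+1}},\qquad \mu_{k+1}=\frac{2\gamma+k}{\gamma+k+1}\,\mu_k. \tag{4.5}$$

Since $\mu_2=2(2\gamma+1)/(\gamma+2)$ must be nonnegative, either γ ≥ −1/2 or γ < −2. If $\mu_2=0$, then γ = −1/2.

If $\mu_2>0$, Jensen's inequality under the weight $Z^2(1-Z)^2$ gives $\mu_{2k+2}/\mu_2\ge(\mu_3/\mu_2)^{2k}$. But (4.5) shows that $\limsup|\mu_k|^{1/k}\le1$. Hence $|\mu_3|\le\mu_2$, which means |2γ + 2| ≤ |γ + 3|, or −5/3 ≤ γ ≤ 1.

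Together these conditions force −1/2 ≤ γ ≤ 1. ∎

## 5 The Evolution of a Pool

Let $e=e_\gamma$ with γ > −1. Now δ ≡ 0 with a = γ and b = 1, so (4.4) gives $s_k=(k-1+\gamma)d_k$ for k ≥ 2. Only the first half of (4.3) needs to be arranged, and the $s_k$ are triangular polynomial coordinates for the moments.

Put τ = log n. Condition (4.3) determines unique candidate moments $m_k(\tau)$, which depend continuously on τ, γ and the moments of X. Let $L_\tau$ be the linear functional on polynomials with $L_\tau(1)=1$ and $L_\tau(x^k)=m_k(\tau)$. Our task is to show that it is nonnegative on squares.

We do this by studying its motion. Since $ds_k/d\tau=(1-k)s_k$, the derivative of $m_k(\tau)$ is a fixed polynomial in $m_1(\tau),\dots,m_k(\tau)$. Write $\Lambda_W(\varphi)$ for the derivative of $L_\tau(\varphi)$ at τ = 0 when the initial variable is W. Then

$$\frac{d}{d\tau}L_\tau(\varphi)=\Lambda_W(\varphi)\quad\text{whenever }E[W^j]=m_j(\tau)\text{ for }j\le\deg\varphi. \tag{5.1}$$

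**Evolution Theorem.** *Let $\gamma\in(-\frac12,0)\cup(0,1)$, and let W take exactly the values $x_1<\dots<x_k$, with k ≥ 2. There is an integrable function U such that*

$$\Lambda_W(\varphi)=\int_{x_1}^{x_k}U(\xi)\varphi''(\xi)\,d\xi\quad\text{for all polynomials }\varphi.$$

*On every interval $(x_i,x_{i+1})$, U is smooth with U″ > 0. If γ > 0, then also U ≤ 0 there.*

The inequality U″ > 0 says that probability flows into the gaps between the values of W.

**Proof.** Define

$$G(z)=E(z-W)^{-\gamma},\qquad F=G^{-1/\gamma},\qquad H(z)=E(z-W)^{-\gamma-1}=F^{-\gamma-1}F'. \tag{5.2}$$

The equation for the statistic is $E(1+S(t)-tW)^{-\gamma}=1$. It says that the inverse of F near infinity is

$$K(w)=w\,\big(1+S(1/w)\big). \tag{5.3}$$

These relations amount to polynomial identities among coefficients. So they also hold for the series $G_\tau,F_\tau,H_\tau,K_\tau$ formed from $L_\tau$.

From (4.3) we have $\partial_\tau K_\tau=wK_\tau'-w$, and hence $\partial_\tau F_\tau=F_\tau(F_\tau'-1)$. With m = EW and N(z) = F(z) − z + m, it follows that

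$$\partial_\tau G_\tau\big|_{\tau=0}=-\gamma\,GN'=-\gamma E\big[(z-W)^{-\gamma-1}(W-m+N(z))\big]. \tag{5.4}$$

*Construction of U.* In the upper half-plane, the terms of G lie between the rays of arguments 0 and −πγ. This sector has opening less than π. So G ≠ 0 and Im F ≥ 0.

The function F extends continuously to the real axis and is real outside $[x_1,x_k]$. Also N(z) = O(1/z). Reflection and Cauchy's formula give

$$N(z)=-\int_{x_1}^{x_k}\frac{\rho(y)\,dy}{z-y},\qquad \rho(y)=\frac1\pi\operatorname{Im}F(y+i0)\ge0 .$$

Insert this in (5.4), and use

$$(z-x)^{-\gamma-1}(z-y)^{-1}=(\gamma+1)\int_0^1(1-\theta)^\gamma\big(z-x-\theta(y-x)\big)^{-\gamma-2}d\theta .$$

For $\varphi(x)=(z-x)^{-\gamma}$ with z large, the result is

$$\Lambda_W(\varphi)=E[(m-W)\varphi'(W)]+E\int\rho(y)\int_0^1(1-\theta)^\gamma\varphi''\big(W+\theta(y-W)\big)\,d\theta\,dy .$$

Expansion in 1/z gives the same formula for all polynomials. Let J(x, ξ) be the real half-line that starts at ξ and points away from x. A change of variables gives the asserted representation, with the integrable function

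$$U(\xi)=E[(m-W)1_{W>\xi}]+E\int_{J(W,\xi)}\rho(y)\,|y-\xi|^\gamma|y-W|^{-\gamma-1}|dy| . \tag{5.5}$$

*A contour formula.* Fix ξ in a gap, and put $\kappa_x(z)=(z-\xi)^\gamma(z-x)^{-\gamma-1}$. Along J(x, ξ), directed outward, $\kappa_x\,dz$ is positive. Rotating that half-line to the vertical shows that the second term of (5.5) is $\pi^{-1}E\operatorname{Im}\int_\xi^{\xi+i\infty}\kappa_WN\,dz$.

Since $\kappa_x=1/z+O(z^{-2})$, the same rotation shows that $\operatorname{Im}\int_\xi^{\xi+iT}\kappa_x\,dz$ tends to π/2 if x < ξ, and to −π/2 if x > ξ. The first term of (5.5) is therefore $\pi^{-1}\operatorname{Im}\int_\xi^{\xi+i\infty}E[(W-m)\kappa_W]\,dz$. By (5.4),

$$\pi U(\xi)=\operatorname{Im}\int_\xi^{\xi+i\infty}(z-\xi)^\gamma G(z)N'(z)\,dz. \tag{5.6}$$

*The sign of U.* Let γ > 0 and $\eta_x(z)=(z-\xi)^\gamma(z-x)^{-\gamma}$. This function increases from 0 to 1 along J(x, ξ). Integrating (5.6) by parts and rotating each term back gives

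$$U(\xi)=-E\int_{J(W,\xi)}\rho\,d\eta_W\le0 .$$

*The sign of U″.* We need Hadamard's finite part. Suppose that near one end of a ray, at 0 or ∞, an integrand is a noninteger power of the variable times a function analytic there. It has exactly one primitive of that form, obtained by termwise integration. The finite-part integral, written f.p.∫, assigns this primitive the value 0 at that end.

It agrees with the ordinary integral when that converges. It also obeys Cauchy's theorem, integration by parts, affine and reciprocal substitutions, and differentiation in parameters, with no boundary contribution from that end.

Translate so that the point under study is ξ = 0. With $\Theta=F^{1-\gamma}$, we have $GN'=\Theta'/(1-\gamma)-G$. Substitute z → ξ + z in (5.6) and differentiate twice in ξ. The term with G″ contributes nothing, because $z^\gamma(z-x)^{-\gamma-2}$ is real on J(x, 0). Three integrations by parts, whose boundary terms at infinity are O(1/z), then give

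$$\pi U''(0)=\frac1{1-\gamma}\operatorname{Im}\int_0^{i\infty}z^\gamma\Theta'''\,dz=\gamma(\gamma-2)\operatorname{Im}\ \mathrm{f.p.}\!\int_0^{i\infty}z^{\gamma-3}\Theta\,dz .$$

The substitution s = −1/z turns this into

$$\pi U''(0)=\gamma(2-\gamma)\operatorname{Im}\ \mathrm{f.p.}\!\int_0^{i\infty}\Phi(s)^{1-1/\gamma}ds,\qquad \Phi(s)=E(1+sW)^{-\gamma}. \tag{5.7}$$

Since W takes both signs and does not take the value 0, Φ has the form treated in the next section. The theorem there shows that (5.7) is positive. ∎

## 6 The Inequality Behind the Construction

**Sign Theorem.** *Let $\gamma\in(-\frac12,0)\cup(0,1)$, and let*

$$\Phi(s)=\sum_ia_i(r_i-s)^{-\gamma}+\sum_jb_j(s-l_j)^{-\gamma},\qquad a_i,b_j>0,\quad l_j<0<r_i,$$

*where both sums are finite and nonempty. With principal powers, put*

$$M=\Phi^{-1/\gamma},\qquad I(\Phi)=\operatorname{Im}\ \mathrm{f.p.}\!\int_0^{i\infty}\Phi M\,ds .$$

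*Then $\gamma I(\Phi)>0$.*

**Proof.** If arg s = θ ∈ [0, π], all the numbers $r_i-s$ and $s-l_j$ have arguments in [θ − π, θ]. Hence M is analytic in the upper half-plane and continuous up to the real axis, and Im M ≥ 0 on the negative axis. The reflection $s\mapsto-\bar s$ exchanges the roles of the two sums and leaves I unchanged.

**The case 0 < γ < 1.** We first reduce each sum to one term. Let $\Phi_0$ be obtained by replacing the first sum by $a(r-s)^{-\gamma}$, where $a=\sum a_i$ and $r=\sum a_ir_i/a$. The difference $\Delta=\Phi-\Phi_0$ is $O(|s|^{-\gamma-2})$. By Jensen's inequality, it is nonnegative on the negative axis.

Put $\Phi_\theta=\Phi_0+\theta\Delta$ and $M_\theta=\Phi_\theta^{-1/\gamma}$ for 0 ≤ θ ≤ 1. Differentiation gives a convergent integral, which we rotate to the negative axis:

$$\frac{d}{d\theta}I(\Phi_\theta)=\Big(1-\frac1\gamma\Big)\operatorname{Im}\int_0^{i\infty}\Delta M_\theta\,ds=\Big(\frac1\gamma-1\Big)\int_{-\infty}^0\Delta\operatorname{Im}M_\theta\,ds\ \ge0 .$$

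Thus $I(\Phi)\ge I(\Phi_0)$. By reflection, the second sum can be collapsed too. It suffices to treat $\Phi=a(r-s)^{-\gamma}+b(s-l)^{-\gamma}$.

The integrand is real on (l, r), so the starting point of the integral can be moved within that interval. Translation and scaling then show that I is $(r-l)^{2-\gamma}$ times a number independent of r and l. Computing $\partial_r\partial_lI$ from this form, and also under the integral sign, gives

$$\frac{(2-\gamma)I}{(r-l)^2}=\frac{ab}2\int_{-\infty}^\infty\psi(y)^{-1-1/\gamma}dy,\qquad \psi(y)=a(iy-l)^\gamma+b(r-iy)^\gamma. \tag{6.1}$$

The real part of ψ is at least a positive multiple of $(1+|y|)^\gamma$. We may therefore substitute

$$\psi^{-1-1/\gamma}=\frac1{\Gamma(1+1/\gamma)}\int_0^\infty\theta^{1/\gamma}\exp(-\theta\psi)\,d\theta$$

and interchange the integrals.

For c > 0, the function $\exp(-c\zeta^\gamma)$ is the Laplace transform of a bounded, positive density $f_c$ on (0, ∞), the one-sided stable density; see Feller [1971]. Parseval's formula yields

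$$\int_{-\infty}^\infty\exp(-\theta\psi(y))\,dy=2\pi\int_0^\infty\exp(-(r-l)t)\,f_{\theta a}(t)f_{\theta b}(t)\,dt>0 .$$

So I > 0.

**The case −1/2 < γ < 0.** Put α = −γ, q = 1/α and ω = exp(iπα). Expand the factor Φ in I. By reflection, it is enough to prove that

$$I_r:=\operatorname{Im}\ \mathrm{f.p.}\!\int_0^{i\infty}(r-s)^\alpha M(s)\,ds<0\qquad\text{for each }r=r_i .$$

Let $l_*=\min l_j$ and $r^*=\max r_i$. In the upper half-plane,

$$M(s)=-s\Big[\omega\sum_jb_j(1-l_j/s)^\alpha+\sum_ia_i(1-r_i/s)^\alpha\Big]^q . \tag{6.2}$$

The terms in the bracket have arguments in [0, πα] there. When arg s = −θ with 0 < θ < π, their arguments lie in [α(θ − π), α(θ + π)]. That sector has opening 2πα < π and avoids the negative axis. So (6.2) continues M analytically to the complement of $[l_*,r^*]$. Let $M_+$ and $M_-$ be its boundary values from above and below, both of which are bounded.

Define

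$$Q=\mathrm{f.p.}\!\int_{-\infty}^{l_*}(r-x)^\alpha M\,dx,\qquad Q'=\mathrm{f.p.}\!\int_{r^*}^{\infty}(x-r)^\alpha M\,dx .$$

Cauchy's theorem in each half-plane gives

$$Q+\int_{l_*}^r(r-x)^\alpha M_\pm\,dx+\omega^{\mp1}\Big[\int_r^{r^*}(x-r)^\alpha M_\pm\,dx+Q'\Big]=0 .$$

Eliminating Q′ and taking real parts, we get

$$2\sin(\pi\alpha)\operatorname{Im}Q=\int_{l_*}^r(r-x)^\alpha\operatorname{Re}[\omega M_+-\bar\omega M_-]\,dx+\int_r^{r^*}(x-r)^\alpha\operatorname{Re}[M_+-M_-]\,dx .$$

Rotation to the negative axis gives $I_r=-\operatorname{Im}Q-\int_{l_*}^0(r-x)^\alpha\operatorname{Im}M_+\,dx$. Consequently

$$-2\sin(\pi\alpha)\,I_r=\int_{l_*}^{r^*}|r-x|^\alpha\,T(x)\,dx,\qquad
T=\begin{cases}\operatorname{Re}[\bar\omega M_+-\bar\omega M_-]&\text{if }x<0,\\ \operatorname{Re}[\omega M_+-\bar\omega M_-]&\text{if }0<x<r,\\ \operatorname{Re}[M_+-M_-]&\text{if }x>r.\end{cases} \tag{6.3}$$

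It remains to show that T > 0. Fix $x\in(l_*,r^*)$ other than 0 and r, and set

$$A=\sum_{r_i>x}a_i(r_i-x)^\alpha>0,\qquad B=\sum_{l_j<x}b_j(x-l_j)^\alpha>0 .$$

Let C ≥ 0 be the sum of the absolute values of the other terms of Φ(x). Put

$$c=C+(A+B)\cos\pi\alpha,\quad y=(A+B)\sin\pi\alpha,\quad y'=(B-A)\sin\pi\alpha,\quad g(t)=(c+it)^q .$$

Then $|y'|<y\le c\tan\pi\alpha$. Reading the boundary values from (6.2), we find

$$M_-=-g(y'),\qquad M_+=-g(y)\ \text{ if }x>0,\qquad M_+=-g(-y)\ \text{ if }x<0 .$$

Since $g(-t)=\overline{g(t)}$, it follows that

$$T=\operatorname{Re}[g(y')-g(y)]\ \text{ if }x>r,\qquad T=\operatorname{Re}\big[\bar\omega\,(g(y')-g(-y))\big]\ \text{ if }x<r .$$

For 0 < t < y, the argument of $(c+it)^{q-1}$ lies in (0, π − πα). The even function Re g has derivative $-q\operatorname{Im}(c+it)^{q-1}<0$ there. This settles the case x > r.

For −y < t < 0, the argument of $\bar\omega(c+it)^{q-1}$ lies in (−π, −πα). So $\operatorname{Re}[\bar\omega g]$ is strictly increasing on [−y, 0], which gives $\operatorname{Re}[\bar\omega g(-|y'|)]>\operatorname{Re}[\bar\omega g(-y)]$. Furthermore,

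$$\operatorname{Re}\big[\bar\omega\,(g(|y'|)-g(-|y'|))\big]=2\sin(\pi\alpha)\operatorname{Im}g(|y'|)\ge0 .$$

This settles the case x < r for either sign of y′. Hence $I_r<0$. ∎

## 7 The Pools and Their Properties

We now prove the Averaging Theorem. Two classical facts about a linear functional L on real polynomials, with L(1) = 1, will be used; see Akhiezer [1965].

- *Hamburger's theorem.* If L is nonnegative on squares, it is the expectation under some probability distribution.
- *Gauss quadrature.* If L(P²) > 0 for all nonzero P of degree below k, the monic orthogonal polynomial of degree k has k distinct real zeros. Suitable positive weights on these zeros reproduce L through degree 2k − 1.

**Existence.** First let $\gamma\in(-\frac12,0)\cup(0,1)$, and let X have infinite support. We show by induction on k that $L_\tau(P^2)>0$ for all τ ≥ 0 and all nonzero P of degree at most k. For k = 1 this holds because $s_2=\frac12(\gamma+1)(m_2-m_1^2)$, so the variance under $L_\tau$ is σ²(X)/n.

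Let k ≥ 2, and suppose the property first fails at a time $\tau_0$, necessarily positive. Then $L_{\tau_0}(P^2)=0$ for a monic P of degree k. By the Cauchy–Schwarz inequality, P is the k-th orthogonal polynomial of $L_{\tau_0}$.

Gauss quadrature gives a variable W, whose values $x_1<\dots<x_k$ are the zeros of P, that matches $L_{\tau_0}$ through degree 2k − 1. It also matches in degree 2k, since both functionals annihilate P². As $L_\tau(P^2)>0$ for $\tau<\tau_0$, equation (5.1) implies $\Lambda_W(P^2)\le0$.

On the other hand, φ = P² has double zeros at both ends of each gap $(x_i,x_{i+1})$. Let $\varphi_\varepsilon$ be φ composed with the increasing affine map of $[x_i+\varepsilon,x_{i+1}-\varepsilon]$ onto $[x_i,x_{i+1}]$. On the smaller interval, integration by parts gives $\int U\varphi_\varepsilon''=\int U''\varphi_\varepsilon$. Dominated convergence, Fatou's lemma and the Evolution Theorem now yield

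$$\int_{x_i}^{x_{i+1}}U\varphi''\ \ge\ \int_{x_i}^{x_{i+1}}U''\varphi\ >0 .$$

Summing over the gaps gives $\Lambda_W(P^2)>0$, a contradiction.

By continuity in γ and in the moments, $L_\tau$ is nonnegative on squares for every γ ∈ [−1/2, 1] and every bounded X. Hamburger's theorem supplies a variable $X_n$ with the required moments.

To see that it is bounded, use (5.2) and (5.3) for X, with $F(z)=\exp E\log(z-X)$ when γ = 0. The series

$$K_\tau(w)=K(nw)-(n-1)w \tag{7.1}$$

converges near infinity. So does its inverse $F_\tau$, and so does

$$z^{\gamma+1}H_\tau(z)=\sum_k\frac{(\gamma+1)_k}{k!}\,m_k(\tau)z^{-k}.$$

The moments thus grow at most geometrically. Hence $X_n$ is bounded and its distribution is unique.

Finally, $(\gamma+1)_km_k(\tau)/k!$ is the coefficient of 1/z in $z^{k+\gamma}H_\tau(z)$. Under $z=K_\tau(w)$ we have $H_\tau\,dz=w^{-\gamma-1}dw$, and this change of variables gives (3.1).

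**Part (a).** Let b = sup X. By (7.1), for large ζ,

$$F_\tau(h(\zeta))=F(\zeta)/n,\qquad h(\zeta)=\zeta-(1-1/n)F(\zeta).$$

For γ = 1 this is the subordination formula of Belinschi and Bercovici [2004].

On (b, ∞), F is positive and concave, being a power mean of order −γ ≤ 1. Thus h is convex, satisfies h(ζ) ≤ ζ, and tends to ∞. It follows that h′ > 0 wherever h > b, so h has an analytic inverse on (b, ∞). Therefore $F_\tau$ continues to a positive analytic function on (b, ∞), and $H_\tau$ continues analytically as well.

Suppose $b'=\sup X_n>b$. The expansion of $E(z-X_n)^{-\gamma-1}$ in powers of b′ + 1 − z has positive coefficients and radius of convergence exactly 1. By Pringsheim's theorem, such a series is singular at the positive point of its circle of convergence. That point is z = b′, a contradiction. The lower bound follows because $-X_n$ is an n-pool of −X.

For $\lambda>\sup X-\inf X$, the residuals entering (1.2) stay in a compact subset of (−1, 1). Both sides are then analytic in λ by the implicit function theorem. So the equations extend to all such λ.

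**Part (b).** The mean and variance come from (4.3) with k = 1, 2. The coefficients $s_k$ with k ≥ 2 are unchanged by translation. So $\sqrt n(X_n-EX)$ has $s_1=0$ and $s_k=n^{1-k/2}s_k(X)$ for k ≥ 2.

Its moments converge to those corresponding to $S(t)=s_2t^2$, where $s_2=\frac12(\gamma+1)\sigma^2(X)$. By the coefficient formula just proved, the odd ones vanish, and the one of order 2j is

$$(4s_2)^j\,\frac{(1/2)_j}{(\gamma+1)_j}.$$

These are the moments of the bounded variable $2\sqrt{s_2}\,B_\gamma$, so convergence in distribution follows.

**Part (c).** Let 0 < γ < 1, let X be nonconstant, and let φ be a polynomial that is convex on the line. Choose a finitely valued W matching the moments of $X_n$ through degree max(2, deg φ). By (5.1) and the inequality U ≤ 0, we have $dL_\tau(\varphi)/d\tau\le0$. The resulting monotonicity extends to γ = 0 and γ = 1 by continuity.

Such polynomials approximate every finite convex function uniformly on [inf X, sup X], which proves the first assertion. The second is the theorem of Strassen [1965] that two distributions ordered in this way admit a martingale coupling. ∎

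The Averaging Theorem and Examples 1 and 2 show that (c) implies (b) in the Pooling Theorem, since (4.3) depends only on e near 0 and is unaffected by c and β. That (b) implies (a) is immediate, and Section 4 closes the circle. ∎

The construction averages *like* losses. For γ = 1, free convolution also adds losses with different distributions, so that both risk and statistic add. Section 4 rules out such an addition for every analytic expectation quadrangle outside Diagram 2. Whether it exists throughout −1/2 ≤ γ < 1 is not settled here.
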